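# Sharp PID Gain Conditions for Consensus of Heterogeneous First-Order Agents on Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed PID coupling, with gains $\alpha,\beta,\gamma$, of heterogeneous and possibly unstable first-order linear agents under constant disturbances. The graph may be any directed graph with a spanning tree. Let $\sigma$ be the decay rate of the delay-free network under proportional coupling alone. We prove that $0<\beta\le\alpha\sigma$ gives consensus for every $\gamma\ge0$ and for arbitrary constant delays on the data received from neighbors. No larger bound holds for all networks with a given $\sigma$. Without delays, we determine exactly when suitable gains exist, and we find the exact threshold on $\alpha$ when $\beta/(1+\gamma)$ is small. The delay-independent criterion is extended to minimum-phase agents of higher order under a positive-real condition.

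## I. Introduction

Inverters in a microgrid, vehicles in a platoon and clocks in a sensor network must agree on a common value although their dynamics and biases differ. Diffusive coupling generally leaves a residual disagreement, which a distributed integral action can remove [3], [4].

Burbano and di Bernardo [1] studied distributed PID coupling of first-order agents with different poles, some possibly unstable. Their main result, Theorem IV.4, concerns undirected graphs without delays. It requires a negative mean pole and a proportional gain above a bound that involves the algebraic connectivity. They later treated vector agents with multiplex PI coupling, again on undirected graphs [2]. The role of the averaged dynamics is developed further in [5].

For directed graphs, PI protocols with fixed or adaptive gains were analyzed by Lv, Li and Duan [6], [7] and by Yang, Wang and Liu [8]. PID synchronization of nonlinear agents is studied in [9], and integral control under delays is studied by contraction methods in [10]. Frequency-domain conditions for nonidentical agents with delays, designed to hold on arbitrary topologies, appear in [11], [12]. These works give sufficient conditions. To our knowledge, the limits of the protocol of [1] on a directed graph with unstable agents have not been determined.

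The aim of this paper is to determine them in terms of one number, the decay rate $\sigma(\alpha)$ of the delay-free proportional loop. For first-order agents on a graph with a spanning tree, we prove the following.

1. The condition $0<\beta\le\alpha\sigma(\alpha)$ gives consensus for all $\gamma\ge 0$ and all constant communication delays (Theorem IV.1).
2. This bound is optimal over the networks with a given decay rate. For each fixed strongly connected network, it is within $O(1)$ of the best delay-independent bound as $\alpha\to\infty$, provided the weighted mean pole is negative (Theorem IV.2).
3. Without delays, suitable gains exist if and only if the weighted mean pole is negative. The value $\alpha^*$ above which $\sigma$ is positive is then the exact proportional threshold for small $\beta/(1+\gamma)$. Above it, derivative action enlarges the admissible range of $\beta$ without limit (Theorem IV.3).

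Theorem IV.4 gives a sufficient condition for agents of higher order. Throughout, the three actions use the same graph and a scalar signal, so the multiplex and nonlinear settings of [2], [8]–[10] are not covered. Section V also shows that the gain bound printed in the September 2014 version of [1] needs a correction.

As in [11], [12], we handle delays by discarding the phases of the off-diagonal terms. The new step is to combine this with the convexity of the Perron root [14]. This lets stable agents compensate for unstable ones anywhere in the graph, and it reduces all frequencies to a single scalar inequality.

## II. Mathematical Preliminaries

We write $\mathbf 1$ for the vector of ones, $\mathrm i$ for the imaginary unit, and $\|\cdot\|$ for the maximum norm and its induced matrix norm. Vector inequalities and $|v|$ are entrywise. We set
$$\mathbb C_+:=\{s:\operatorname{Re}s\ge0,\ s\neq0\}.$$

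A graph on $N\ge2$ nodes has weights $W=[w_{ij}]\ge0$ with $w_{ii}=0$, where $w_{ij}>0$ means that $i$ receives from $j$. Its Laplacian is $L=\operatorname{diag}\{d_i\}-W$, with $d_i=\sum_jw_{ij}$.

The graph is *rooted* if it has a directed spanning tree. In that case $0$ is a simple eigenvalue of $L$, and the other eigenvalues have positive real parts. There is a unique $q\ge0$ with $q^TL=0$ and $q^T\mathbf 1=1$, and
$$\operatorname{adj}L=\kappa\,\mathbf 1q^T,\tag{1}$$
where $\kappa>0$ is the product of the nonzero eigenvalues. **All graphs below are rooted.**

A *Z-matrix* is a real square matrix $Z$ with nonpositive off-diagonal entries. We denote by $\mu(Z)$ the least real part of its eigenvalues.

**Lemma II.1** ([13], [14]). *Let $Z$ be a Z-matrix.*

*(a) $\mu(Z)$ is an eigenvalue with nonnegative left and right eigenvectors. They are positive and unique up to scaling if $Z$ is irreducible.*

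*(b) $(Z-rI)^{-1}\ge0$ for every real $r<\mu(Z)$.*

*(c) $\mu(Z+D)$ is a concave function of the real diagonal matrix $D$.*

The following comparison is classical.

**Lemma II.2.** *Let $Z$ be a Z-matrix and $A$ a complex matrix with $\operatorname{Re}a_{ii}\ge z_{ii}$ and $|a_{ij}|\le-z_{ij}$ for $i\ne j$. Then every eigenvalue $\lambda$ of $A$ satisfies $\operatorname{Re}\lambda\ge\mu(Z)$.*

*Proof.* If $Av=\lambda v$ with $v\ne0$, then
$$(z_{ii}-\operatorname{Re}\lambda)|v_i|\le|a_{ii}-\lambda||v_i|\le\sum_{j\ne i}(-z_{ij})|v_j|.$$
Thus $(Z-\operatorname{Re}\lambda\, I)|v|\le0$. If $\operatorname{Re}\lambda<\mu(Z)$, Lemma II.1(b) gives $|v|\le0$, a contradiction. ∎

### A. Decay rate of the proportional loop

For a real matrix $P=\operatorname{diag}\{\rho_1,\dots,\rho_N\}$ and $\alpha>0$, define
$$\sigma(\alpha):=\mu(\alpha L-P),\qquad \psi:=\sum_iq_i\rho_i.\tag{2}$$
For an undirected graph, $\psi$ is the mean pole $\psi_{11}$ of [1]. The monotonicity in the next lemma is known in population biology as the reduction principle [15].

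**Lemma II.3.**

*(a) $\sigma$ is nondecreasing, $\sigma(\alpha)\le-\psi$, and $\alpha\sigma(\alpha)=-\alpha\psi+O(1)$ as $\alpha\to\infty$.*

*(b) $\mu(L-\theta P)\ge\theta\sigma(\alpha)$ for $0<\theta\le1/\alpha$.*

*(c) If $\psi<0$, there is $\alpha^*\in[0,\infty)$ such that $\sigma(\alpha)$ has the sign of $\alpha-\alpha^*$ for all $\alpha>0$.*

*Proof.* The function $h(\theta):=\mu(L-\theta P)$ is concave, with $h(0)=0$. Near $0$ it is the continuation of the simple zero eigenvalue of $L$. It is therefore analytic there, with $h'(0)=-\psi$. By concavity, $h(\theta)/\theta=\sigma(1/\theta)$ is nonincreasing for $\theta>0$. This gives (a) and (b).

If $\psi<0$, then $h>0$ for small $\theta>0$. Either $h$ stays positive, and $\alpha^*=0$, or it has exactly one positive zero $1/\alpha^*$ and is negative beyond it. ∎

### B. Spectrum under a complex gain

The next lemma is the main tool. It confines the spectrum of a heterogeneous network to the half-plane that one would obtain for identical agents with pole $-\sigma(\alpha)$.

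**Lemma II.4.** *Let $\operatorname{Re}c\ge\alpha>0$. Let $\tilde L$ be a complex matrix with $\tilde L_{ii}=d_i$ and $|\tilde L_{ij}|\le w_{ij}$ for $i\neq j$. If $sI-P+c\tilde L$ is singular, then*
$$\operatorname{Re}\big[(s+\sigma(\alpha))\,\bar c\,\big]\le0.\tag{3}$$

*Proof.* Put $\theta=\operatorname{Re}(1/c)$, so that $0<\theta\le1/\alpha$. The number $-s/c$ is an eigenvalue of $\tilde L-P/c$. Lemma II.2 with $Z=L-\theta P$, followed by Lemma II.3(b), gives
$$-\operatorname{Re}(s/c)\ge\mu(L-\theta P)\ge\sigma(\alpha)\operatorname{Re}(1/c).$$
Multiplying by $|c|^2$ yields (3). ∎

### C. Neutral delay equations

We use a standard consequence of the spectral decomposition for neutral equations.

**Lemma II.5** ([16], [17]). *Let $0=T_0<\dots<T_m$, let $E_0$ be invertible, and consider*
$$\frac{d}{dt}\sum_kE_k\zeta(t-T_k)=\sum_kF_k\zeta(t-T_k).$$
*Suppose that the difference equation $\sum_kE_k\zeta(t-T_k)=0$ is exponentially stable. Suppose also that $\det\sum_k(sE_k-F_k)e^{-sT_k}$ has a simple zero at $0$ and no zero in $\mathbb C_+$. Then every solution with continuous initial data converges exponentially to a constant solution.*

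## III. Problem Formulation

The agents are those of [1]:
$$\dot x_i=\rho_ix_i+\delta_i+u_i,\qquad i=1,\dots,N,\tag{4}$$
with real poles $\rho_i$ and constant disturbances $\delta_i$. Agent $i$ receives $x_j$ with a constant delay $\tau_{ij}\ge0$ and applies
$$e_i(t)=\sum_jw_{ij}\big(x_j(t-\tau_{ij})-x_i(t)\big),\qquad u_i=\alpha e_i+\beta\int_0^te_i+\gamma\dot e_i.\tag{5}$$
We always take $\alpha>0$, $\beta>0$ and $\gamma\ge0$. With symmetric weights and no delays, (5) is the protocol of [1].

Setting $y=\delta+\beta\int_0^te$, the closed loop becomes
$$\frac{d}{dt}(x-\gamma e)=Px+\alpha e+y,\qquad\dot y=\beta e,\qquad y(0)=\delta.\tag{6}$$

**Definition III.1.** The network achieves *admissible consensus* if, for every $\delta$ and every continuously differentiable initial history, $x(t)\to x_\infty\mathbf 1$ for some $x_\infty\in\mathbb R$ and $u$ is bounded.

**Proposition III.1.** *Let $\tau_q:=\sum_{i,j}q_iw_{ij}\tau_{ij}$. If $x(t)\to x_\infty\mathbf 1$, then*
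$$(\beta\tau_q-\psi)\,x_\infty=q^T\delta+\beta\sum_{i,j}q_iw_{ij}\int_{-\tau_{ij}}^0x_j(t)\,dt.\tag{7}$$

*Proof.* Since $q^TL=0$, we have $q^Te=\sum_{i,j}q_iw_{ij}(x_j(t-\tau_{ij})-x_j(t))$. Hence
$$q^Ty+\beta\sum_{i,j}q_iw_{ij}\int_{t-\tau_{ij}}^tx_j$$
is constant and equal to the right-hand side $J$ of (7). Thus $q^Ty\to J-\beta\tau_qx_\infty$. By (6), the derivative of the convergent function $q^T(x-\gamma e)$ tends to $\psi x_\infty+J-\beta\tau_qx_\infty$. This limit must be zero. ∎

Without delays and with $\psi\neq0$, (7) gives $x_\infty=-q^T\delta/\psi$, the weighted form of the value found in [1].

## IV. Convergence Analysis

We first reduce consensus to the location of the zeros of one function. We then treat arbitrary delays, delay-free networks and higher-order agents in turn.

### A. Step 1: Characteristic Function

Let $L(s):=\operatorname{diag}\{d_i\}-[w_{ij}e^{-s\tau_{ij}}]$ and $c(s):=\alpha+\beta/s+\gamma s$. The characteristic function of (6) is
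$$\chi(s)=\det\big(s(sI-P)+(\gamma s^2+\alpha s+\beta)L(s)\big)=s^N\det\big(sI-P+c(s)L(s)\big).\tag{8}$$
Clearly $\chi(0)=0$. By Jacobi's formula and (1),
$$\chi'(0)=\kappa\beta^{N-1}q^T\big(-P+\alpha L+\beta L'(0)\big)\mathbf 1=\kappa\beta^{N-1}(\beta\tau_q-\psi).\tag{9}$$

**Proposition IV.1.** *If $\psi<0$ and $\chi$ has no zero in $\mathbb C_+$, the network achieves admissible consensus, with exponential convergence. If $\chi$ has a zero in $\mathbb C_+$, it does not achieve admissible consensus.*

*Proof.* The difference equation associated with (6) consists of $y=0$ and
$$x_i(t)=\frac{\gamma}{1+\gamma d_i}\sum_jw_{ij}x_j(t-\tau_{ij}).\tag{10}$$
Its coefficients are nonnegative, with row sums at most some $\vartheta<1$. Its undelayed part is therefore invertible, and it is exponentially stable. By (9), the zero of $\chi$ at the origin is simple. Lemma II.5 shows that $(x,y)$ converges exponentially to a constant solution. For that solution $\dot y=0$ gives $Lx=0$, so it is a consensus state.

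By the method of steps, $\dot x$ is piecewise continuous and locally bounded. By (6), it satisfies (10) up to an added term bounded by some constant $K$. Its supremum norm up to any time is thus at most the larger of its initial bound and $K/(1-\vartheta)$. Hence $u$ is bounded.

Conversely, a zero $s\in\mathbb C_+$ gives a complex solution $(x,y)=e^{st}(v,v')$. Here $v\ne0$, because $v=0$ forces $v'=0$ in (6). Its real and imaginary parts are trajectories of the network with $\delta=y(0)$. In at least one of them $x$ does not converge. ∎

For $s\ne0$, direct calculation gives
$$\operatorname{Re}c(s)=\alpha+\Big(\gamma+\frac{\beta}{|s|^2}\Big)\operatorname{Re}s,\tag{11}$$
$$\operatorname{Re}\big[s\,\overline{c(s)}\big]=\alpha\operatorname{Re}s+\gamma|s|^2+\beta\operatorname{Re}(s/\bar s)\ge\alpha\operatorname{Re}s+\gamma|s|^2-\beta.\tag{12}$$

### B. Step 2a: Arbitrary Communication Delays

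**Theorem IV.1.** *On any rooted graph, if*
$$0<\beta\le\alpha\,\sigma(\alpha),\tag{13}$$
*then the network (4)–(5) achieves admissible consensus for every $\gamma\ge0$ and all delays $\tau_{ij}\ge0$. The states converge exponentially to the value given by (7).*

*Proof.* Write $\sigma=\sigma(\alpha)$. By (13), $\sigma>0$, so $\psi<0$ by Lemma II.3(a).

Suppose $\chi(s)=0$ with $s\in\mathbb C_+$. Then $\operatorname{Re}c(s)\ge\alpha$ by (11), and $|e^{-s\tau_{ij}}|\le1$. Lemma II.4 therefore applies with $\tilde L=L(s)$. Combining (3) with (12) and $\sigma\operatorname{Re}c(s)\ge\alpha\sigma$ gives
$$\alpha\operatorname{Re}s+\gamma|s|^2\le\beta-\alpha\sigma.\tag{14}$$
Under (13), this is possible only if $\beta=\alpha\sigma$, $\gamma=0$ and $\operatorname{Re}s=0$. That case is excluded in the Appendix. Proposition IV.1 completes the proof. ∎

**Remark IV.1.** If $\psi<0$, then (13) can be met for every $\alpha>\alpha^*$. It can also be met for any prescribed $\beta$ by increasing $\alpha$. The derivation of (14) used only $\sigma>0$, a fact needed below.

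We next show that (13) is sharp. Directed rings are a known obstruction to higher-order consensus [18], and the choice of delays in (c) is the usual phase-alignment argument [19].

**Theorem IV.2.**

*(a) Fix $\alpha,\beta,\sigma_0>0$ and $\gamma\ge0$. All delay-free rooted networks with $\sigma(\alpha)=\sigma_0$ achieve admissible consensus if and only if $\beta\le\alpha\sigma_0$.*

*(b) Let $\gamma=0$, and take any rooted network with $\beta>\alpha\sigma(\alpha)$. Form $n$ copies of it, and join the copies of each agent in a directed ring of weight $w$. The resulting network has the same $\sigma(\alpha)$. For suitable $n$ and $w$, it fails to achieve admissible consensus without any delay.*

*(c) If a strongly connected network achieves admissible consensus for all delays with given gains $\alpha,\beta,\gamma$, then*
$$\beta\le-\alpha\psi+\sum_i\frac{q_i\rho_i^2}{2d_i}.\tag{15}$$
*The right-hand side equals $\alpha\sigma(\alpha)+O(1)$ as $\alpha\to\infty$.*

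*Proof.* The Laplacian $L_R$ of a directed ring has eigenvalues
$$w(1-e^{2\pi\mathrm ik/n})=2w\sin(\pi k/n)\,e^{\mathrm i(\pi k/n-\pi/2)}.$$
As $w$, $n$ and $k$ vary, these *ring eigenvalues* are dense in the right half-plane.

(a) Sufficiency is Theorem IV.1. Let $\beta>\alpha\sigma_0$, and give every agent the pole $-\sigma_0$, so that $\sigma(\alpha)=\sigma_0$ on any graph. For small $\omega>0$,
$$\operatorname{Re}\big[(\mathrm i\omega+\sigma_0)\overline{c(\mathrm i\omega)}\big]=\gamma\omega^2+\alpha\sigma_0-\beta<0.$$
Hence $f(s)=-(s+\sigma_0)/c(s)$ has positive real part at some point of the open right half-plane. Since $f$ is analytic and nonconstant there, it is an open map. So $f(s)$ is a ring eigenvalue for some $s$ with $\operatorname{Re}s>0$. On that ring, $\chi(s)=0$.

(b) The new network has Laplacian $L\otimes I+I\otimes L_R$ and pole matrix $P\otimes I$. Its decay rate is $\sigma(\alpha)+\alpha\mu(L_R)=\sigma(\alpha)$. For each eigenvalue $\lambda$ of $L_R$, its characteristic polynomial has the monic factor
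$$\chi_\lambda(s)=\det\big(s(sI-P)+(\alpha s+\beta)(L+\lambda I)\big).$$
As $s=\mathrm i\omega\to\infty$,
$$L+\frac{sI-P}{c(s)}=\frac{s}{\alpha}I+\frac{1}{\alpha}(\alpha L-P)-\frac{\beta}{\alpha^2}I+o(1).$$
The least real part of its eigenvalues tends to $(\alpha\sigma(\alpha)-\beta)/\alpha^2<0$. By continuity, at some $s$ with $\operatorname{Re}s>0$ this matrix has an eigenvalue $-\lambda$ with $\operatorname{Re}\lambda>0$. Then $\chi_\lambda(s)=0$. A root with positive real part persists when $\lambda$ is replaced by a sufficiently close ring eigenvalue.

(c) Put $a_i(\omega)=d_i+(\mathrm i\omega-\rho_i)/c(\mathrm i\omega)$ and $\varphi(\omega)=\mu(\operatorname{diag}\{|a_i|\}-W)$. We have
$$|a_i|^2=d_i^2+\frac{2d_i(\gamma\omega^2-\beta-\alpha\rho_i)+\omega^2+\rho_i^2}{|c(\mathrm i\omega)|^2},$$
and $|c(\mathrm i\omega)|^{-2}=\omega^2/\beta^2+O(\omega^4)$ as $\omega\to0$. All $d_i$ are positive, so perturbing the simple zero eigenvalue of $L$ gives
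$$\varphi(\omega)=\frac{\omega^2}{\beta^2}\Big(-\beta-\alpha\psi+\sum_i\frac{q_i\rho_i^2}{2d_i}\Big)+O(\omega^4).$$
If (15) fails, then $\varphi<0$ for small $\omega>0$. As $\omega\to\infty$, $|a_i|$ tends to $d_i+1/\gamma$, or to infinity if $\gamma=0$. So $\varphi>0$ for large $\omega$.

Hence $\varphi(\omega)=0$ at some $\omega>0$, and $|a_i|v_i=\sum_jw_{ij}v_j$ for some $v\ne0$. Choose $\tau_{ij}=\tau_i\ge0$ with $a_i=|a_i|e^{-\mathrm i\omega\tau_i}$. Then $a_iv_i=\sum_jw_{ij}e^{-\mathrm i\omega\tau_{ij}}v_j$, so $\chi(\mathrm i\omega)=0$ and consensus fails. The last assertion is Lemma II.3(a). ∎

### C. Step 2b: Delay-Free Networks

By (15), derivative action cannot make large integral gains admissible for all delays. Without delays it can. For $\psi<0$ and $\alpha>\alpha^*$, set
$$L^\#=(L+\mathbf 1q^T)^{-1}-\mathbf 1q^T,\qquad\Delta=\max_i|\rho_i-\psi|,\qquad R=\max_i|\rho_i|+\frac{\Delta^2}{|\psi|}.$$
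Let $\omega_0$ be the positive solution of
$$\|L^\#\|\,\omega_0(\omega_0+R)=\alpha\sigma(\alpha).$$
It does not depend on $\beta$ or $\gamma$.

**Theorem IV.3.** *Consider (4)–(5) on a rooted graph without delays.*

*(a) If $\psi\ge0$, no choice of gains gives admissible consensus.*

*(b) If $\psi<0$ and $\alpha>\alpha^*$, admissible consensus holds whenever*
$$0<\beta<\alpha\sigma(\alpha)+\gamma\,\omega_0^2.\tag{16}$$

*(c) If $\psi<0$ and $0<\alpha<\alpha^*$, there is $\varepsilon>0$ such that admissible consensus fails whenever $0<\beta\le\varepsilon(1+\gamma)$.*

*Proof.* (a) If $\psi=0$, then (7) cannot hold when $q^T\delta\ne0$. If $\psi>0$, then $\chi(0)=0$ and $\chi'(0)<0$ by (9). The leading coefficient of $\chi$ is $\det(I+\gamma L)>0$, so $\chi$ has a positive real root.

(b) Suppose $(P-sI)v=cLv$ with $v\neq0$, $s\in\mathbb C_+$ and $c=c(s)$. Write $v=v_0\mathbf 1+v^\perp$, where $q^Tv^\perp=0$. Multiplying by $q^T$ gives
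$$(s-\psi)v_0=q^T(P-\psi I)v^\perp.$$
Since $|s-\psi|\ge|\psi|$, we get $|v_0|\le\Delta\|v^\perp\|/|\psi|$. In particular, $v^\perp\ne0$.

Now multiply instead by $L^\#$, and use $L^\#L=I-\mathbf 1q^T$ and $L^\#\mathbf 1=0$:
$$c\,v^\perp=L^\#\big[v_0(P-\psi I)\mathbf 1+(P-sI)v^\perp\big].$$
Thus $|c|\le\|L^\#\|(R+|s|)$. On the other hand, Lemma II.4 gives
$$|s||c|\ge-\operatorname{Re}(s\bar c)\ge\alpha\sigma(\alpha).$$
These two bounds force $|s|\ge\omega_0$, and then (14) contradicts (16). Proposition IV.1 applies.

(c) Suppose the claim is false. Then there are gains $(\beta_n,\gamma_n)$ that give consensus, with $\beta_n/(1+\gamma_n)\to0$. Put $F(s,k)=\det(sI-P+kL)$. After passing to a subsequence, one of two cases holds.

*Case 1: $\gamma_n\to\gamma<\infty$.* Then $\beta_n\to0$, and the characteristic polynomials converge to the nonzero polynomial $s^NF(s,\alpha+\gamma s)$.

For $s\ge0$, the continuous function $s+\sigma(\alpha+\gamma s)$ is negative at $0$ and is at least $s+\sigma(\alpha)$. It therefore vanishes at some $s_0>0$. By Lemma II.1(a), $F(s_0,\alpha+\gamma s_0)=0$. By Hurwitz's theorem, for large $n$ the characteristic polynomial has a root with positive real part. This contradicts Proposition IV.1.

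*Case 2: $\gamma_n\to\infty$.* For $k\in\mathbb C$, let $s_n^\pm(k)$ be the roots of $\gamma_ns^2+(\alpha-k)s+\beta_n$. They are nonzero. Since $\beta_n/\gamma_n\to0$, they tend to zero locally uniformly in $k$. The product
$$G_n(k)=F(s_n^+(k),k)\,F(s_n^-(k),k)$$
is symmetric in the two roots, so it is a polynomial in $k$. It converges locally uniformly to $F(0,k)^2$.

By Lemma II.3(c), $F(0,\alpha^*)=0$, while $F(0,k)\ne0$ for real $k>\alpha^*$. Hurwitz's theorem gives zeros $k_n\to\alpha^*$ of $G_n$. One of the roots $s=s_n^\pm(k_n)$ satisfies both $c(s)=k_n$ and $F(s,k_n)=0$, so it is a characteristic root. For large $n$ we have $\operatorname{Re}k_n>\alpha$, and (11) gives $\operatorname{Re}s>0$. This again contradicts Proposition IV.1. ∎

On undirected graphs, the classical energy argument for damped mechanical systems removes the restriction on $\beta$. We include it to complete the comparison with [1].

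**Corollary IV.1.** *Let the graph be connected and undirected, with no delays and $\psi<0$. Fix $\gamma\ge0$. Admissible consensus holds for all $\beta>0$ if $\alpha>\alpha^*$, and fails for all small $\beta>0$ if $\alpha<\alpha^*$.*

*Proof.* If $\chi(s)=0$, some $v\ne0$ satisfies
$$s^2\,v^*(I+\gamma L)v+s\,v^*(\alpha L-P)v+\beta\,v^*Lv=0.$$
For $\alpha>\alpha^*$, the first two coefficients are positive and the third is nonnegative, so $s\notin\mathbb C_+$. The second assertion is Theorem IV.3(c). ∎

**Remark IV.2.** Any valid condition that guarantees consensus for all $\beta>0$ must imply $\alpha\ge\alpha^*$. This includes the condition of [2] for scalar agents on a single graph. The threshold $\alpha^*$ does not depend on $\gamma$, unlike the bound in [1]. We do not decide the case $\alpha=\alpha^*$.

### D. Step 2c: Higher-Order Node Dynamics

Replace (4) by single-input single-output agents of arbitrary, possibly different, orders:
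$$\dot\xi_i=A_i\xi_i+B_i(u_i+\delta_i),\qquad x_i=C_i\xi_i.\tag{17}$$
Write their transfer functions as $g_i(s)=n_i(s)/\det(sI-A_i)$. Assume that no $n_i$ vanishes in the closed right half-plane. The matrices $A_i$ may be unstable.

**Theorem IV.4.** *Suppose there are real numbers $p_i$ such that*
$$\operatorname{Re}\frac{1/g_i(s)+p_i}{c(s)}\ge0\quad\text{for all } s\in\mathbb C_+,\qquad\mu\big(\alpha L-\operatorname{diag}\{p_i\}\big)>0.\tag{18}$$
*Then the outputs of (17) under (5) achieve admissible consensus for all delays.*

*Proof.* The characteristic function is now
$$s^N\prod_in_i(s)\,\det\big(\operatorname{diag}\{1/g_i(s)\}+c(s)L(s)\big).$$
Let $s\in\mathbb C_+$ and $\theta=\operatorname{Re}(1/c(s))$. By (18), $\operatorname{Re}[1/(g_ic)]\ge-\theta p_i$. By Lemmas II.2 and II.3(b), every eigenvalue of $L(s)+\operatorname{diag}\{1/(g_ic)\}$ has real part at least $\theta\,\mu(\alpha L-\operatorname{diag}\{p_i\})>0$. So there is no zero in $\mathbb C_+$.

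For real $s>0$, (18) gives $1/g_i(s)\ge-p_i$. Letting $s\to0$ and using Lemma II.3(a), we obtain
$$\sum_iq_i/g_i(0)\ge-\sum_iq_ip_i>0.$$
This sum replaces $-\psi$ in the calculation (9), so the zero at the origin is simple.

Letting $s\to+\infty$ instead shows that $C_iB_i\ge0$. The difference equation $\xi_i=\gamma B_ie_i$ implies (10) with $\gamma C_iB_i$ in place of $\gamma$ in row $i$. It therefore has an invertible undelayed part and is exponentially stable. Convergence and boundedness of $u$ follow as in Proposition IV.1. ∎

**Remark IV.3.** Consider inertial agents $m_i\ddot x_i+b_i\dot x_i=\rho_ix_i+\delta_i+u_i$ with $m_i>0$ and $\gamma b_i\ge\alpha m_i$. For $p_i=\rho_i+\beta b_i/\alpha$,
$$\frac{1/g_i+p_i}{c}=\frac{m_i}{\gamma}s+\Big(b_i-\frac{\alpha m_i}{\gamma}\Big)\frac{s+\beta/\alpha}{c}.$$
This has nonnegative real part on $\mathbb C_+$ by (11) and (12). Consensus therefore holds for all delays if $\mu(\alpha^2L-\alpha P-\beta\operatorname{diag}\{b_i\})>0$.

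## V. Examples

**A directed ring.** Take a directed ring with unit weights and $N$ even. Give half the agents the pole $1$ and the others the pole $-3$, in any order. Then
$$\det(\alpha L-P-\lambda I)=\big[(\alpha-1-\lambda)(\alpha+3-\lambda)\big]^{N/2}-\alpha^N.$$
Its least real root is $\sigma(\alpha)=\alpha+1-\sqrt{\alpha^2+4}$, so $\alpha^*=3/2$ for every $N$. At $\alpha=15/4$ we have $\sigma=1/2$. Every $0<\beta\le15/8$ then gives consensus for all even ring sizes, all derivative gains and all delays.

Compare this with requiring the symmetric part of $\alpha L-P$ to be positive definite, as the energy argument does. Suppose the $M=N/2$ unstable agents are consecutive. Take $v_k=\sin(k\pi/(M+1))$ on these agents and $v_k=0$ elsewhere. Positivity of $v^T(\alpha L-P)v$ requires
$$\alpha>\frac{1}{1-\cos(\pi/(M+1))}>\frac{N^2}{2\pi^2}.$$
For $N=100$ this exceeds $500$, whereas $\alpha^*=3/2$.

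**The bound printed in [1].** Take the complete graph on ten nodes with weights $1/10$, so that its algebraic connectivity is $1$. Let $\rho_1=\dots=\rho_9=-1$, $\rho_{10}=1$ and $\gamma=0$. Theorem IV.4 of the September 2014 version of [1] asserts consensus for all $\beta>0$ when $\alpha>0.6$.

On the invariant subspace where the first nine agents agree, the characteristic polynomial is
$$s^3+\alpha s^2+(0.8\alpha+\beta-1)s+0.8\beta.$$
For $\alpha=1$, it is Hurwitz only when $\beta>1$. The correct threshold is $\alpha^*=5/4$. The discrepancy arises in the estimate of $\mathbf\Psi$ in [1], where the product of the spectral norms of $\mathbf U$ and $\mathbf U^{-1}$, which equals $1$, is replaced by $1/N$. The corresponding estimate in [2] does not contain this factor.

For $\alpha=1$, the remaining modes solve $s^2+2s+\beta=0$ and are stable. Consensus thus holds for $\beta>1$ although $\alpha<\alpha^*$. The restriction on $\beta$ in Theorem IV.3(c) therefore cannot be dropped.

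## VI. Conclusions and Future Work

For heterogeneous first-order agents on a rooted directed graph, the decay rate $\sigma$ of the proportional loop provides sharp PID tuning rules. The product $\alpha\sigma$ is the largest integral gain that works for all networks with that decay rate, and it tolerates every derivative gain and all constant communication delays. Without delays, and when $\sigma\neq0$, the sign of $\sigma$ decides consensus for small $\beta/(1+\gamma)$.

We have not described the complete gain region of an individual network, which can extend below $\alpha^*$. Extensions to time-varying delays, nonlinear agents and different directed graphs for the three actions are also left open.

## Appendix: The Equality Case in Theorem IV.1

Let $\gamma=0$, $\beta=\alpha\sigma>0$ and $s=\mathrm i\omega\ne0$, so that $c=\alpha(s+\sigma)/s$. Then
$$\theta:=\operatorname{Re}\frac1c=\frac{\omega^2}{\alpha(\omega^2+\sigma^2)}<\frac1\alpha,\qquad\operatorname{Im}\frac1c=\frac{\omega\sigma}{\alpha(\omega^2+\sigma^2)}.$$
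Suppose that $A=L(s)+(sI-P)/c$ is singular. Its diagonal entries are
$$a_{ii}=d_i+\frac s\alpha-\frac{\sigma+\rho_i}{c}.$$
Taking imaginary parts shows that $a_{ii}$ can be real only if $\sigma+\rho_i>0$.

Put $Z=L-\theta(P+\sigma I)$. Then $z_{ii}=\operatorname{Re}a_{ii}$, and $\mu(Z)\ge0$ by Lemma II.3(b). Ordering the nodes by strongly connected components makes $A$, $Z$ and $L$ block triangular. There is thus a component $S$ whose diagonal block satisfies $A_Sv=0$ for some $v\ne0$, and $\mu(Z_S)\ge0$. For $i\in S$, the triangle inequality gives
$$(Z_S|v|)_i\le-\big(|a_{ii}|-\operatorname{Re}a_{ii}\big)|v_i|\le0.\tag{19}$$

Multiplying by the positive left eigenvector of $Z_S$ shows that $\mu(Z_S)=0$ and $Z_S|v|=0$. By irreducibility, which is not needed if $S$ is a single node, $|v|>0$. Then (19) forces every $a_{ii}$ with $i\in S$ to be real. Hence $\eta:=\min_{i\in S}(\sigma+\rho_i)>0$.

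By Lemma II.2, $\mu$ is monotone in the diagonal entries, so
$$\mu\Big(L_S-\frac{P_S+\sigma I}{\alpha}\Big)\le\mu(Z_S)-\Big(\frac1\alpha-\theta\Big)\eta<0.$$
The matrix on the left is a diagonal block of the block triangular matrix $L-(P+\sigma I)/\alpha$. By (2), the latter has $\mu=0$, which is a contradiction. ∎
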